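# Log-Concave Density Estimation Through Convex Polynomials Needs Almost Linear Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the degree of a convex polynomial $s$ must be for a density proportional to $\exp(-s(x))$ to fit a log-concave density on $\mathbb{R}^p$. For every $\delta>0$ and all large $p$, we construct a smooth density $f$ whose Kullback–Leibler divergence from every such density of degree at most $p^{1-\delta}$ is at least $cp$. None of these densities improves on the standard Gaussian by more than $o(p)$. The Hessian of $-\log f$ can be kept within any fixed distance of the identity, and $c>0$ depends only on this distance and on $\delta$.

The exponent is sharp. For Hessians between $\frac12I$ and $2I$, sos-convex polynomials of degree $O(p/\varepsilon)$ reach divergence $\varepsilon p$. For the same class, degree $O(1/\varepsilon)$ is enough if $s$ need not be convex. The log-sos-concave maximum likelihood estimator therefore suffers from a curse of dimensionality that is caused by the shape constraint, and no better certificate of convexity can remove it.

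## 1 Introduction

Suppose that a density $f$ on $\mathbb{R}^p$ is estimated by maximizing the likelihood over a class $\mathcal F$. Whatever the sample size, the Kullback–Leibler loss is at least

$$\inf_{g\in\mathcal F}\mathrm{KL}(f\|g). \tag{1.1}$$

For the class of all log-concave densities, studied in [Cule et al. (2010)], this quantity vanishes whenever $f$ is log-concave.

A finite-dimensional alternative is proposed in [Hu and Cytrynbaum]. There $\mathcal F$ consists of the densities proportional to $\exp(-s(x))$, with $s$ an sos-convex polynomial of degree at most $d$. The authors conjecture that such polynomials are dense in the convex functions on a compact convex set, and they ask how the estimator behaves as $d$ increases. The model has $\binom{p+d}{d}$ coefficients. This number is polynomial in $p$ for bounded $d$, but it is at least $2^d$ for $d\le p$. Whether the method is tractable thus depends on how $d$ must grow with $p$.

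Earlier results give reasons for optimism. In fixed dimension, approximation by sos-convex polynomials is studied in [Ahmadi et al. (2019)] and [Curmei and Hall (2020)]. Convex polynomials attain the Jackson rates of first and second order, with constants depending on the dimension [Shvedov (1982)], [Bondarenko et al. (2026)]. Without a shape constraint, polynomial approximation under a strongly log-concave measure has a dimension-free rate [Bizeul and Klartag (2026)].

The known obstacles are of other kinds. There is a gap between convexity and sos-convexity [Ahmadi and Parrilo (2013)]. Also, approximating a ball in Gaussian measure takes $2^{\Omega(\sqrt p)}$ halfspaces [De et al. (2023)].

We consider an easy class of targets, those for which the Hessian of $-\log f$ lies between $\frac12I$ and $2I$. We also set a weak goal, namely that (1.1) be at most $\varepsilon p$. We show the following.

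1. For every $\delta>0$ there is an $\varepsilon>0$ such that, for large $p$, convex polynomials of degree $p^{1-\delta}$ cannot reach this goal. On the hard density they do no better than quadratics, up to $o(p)$.
2. SOS-convex polynomials of degree $O(p/\varepsilon)$ reach the goal.
3. Polynomials of degree $O(1/\varepsilon)$ reach it if convexity is dropped.

The first statement is our main result, and the other two locate the source of the difficulty. The third is a short consequence of the theorem of Bizeul and Klartag. It also shows that the first cannot be proved by counting parameters.

The hard density is the joint law of the two ends of a Markov chain of bounded length. Information of order $p$ passes through the chain. However, each step reduces by a power of $p$ the degree with which a convex polynomial can depend on that information. The idea of repeating a polynomial gain until the degree is almost linear comes from the work of [Bun and Thaler (2017)] on Boolean functions. Their polynomials are bounded on the whole cube. Ours are bounded only on average, and we use convexity to make up for this.

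Section 2 collects the background. Section 3 states the main theorem and constructs the hard density. Section 4 proves the degree reduction and completes the proof. Section 5 gives the consequences for the estimator and the upper bounds.

## 2 Convexity, Log-Concavity and Polynomials

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure or density in the relevant dimension, and $G\sim\gamma$. We write $h$ for differential entropy and $W_2$ for the quadratic Wasserstein distance.

### 2.1 SOS-Convexity and Convex Order

A symmetric polynomial matrix is an *sos-matrix* if it equals $M(x)^TM(x)$ for a polynomial matrix $M$. A polynomial is *sos-convex* if its Hessian is an sos-matrix [Helton and Nie (2010)]. The sos-matrices of a given size and bounded degree form a closed convex cone.

A random vector $X$ is below $X'$ in *convex order* if $\mathbb Es(X)\le\mathbb Es(X')$ for all convex $s$. For centered real variables, it suffices to check the functions $(x-t)_+$. The order passes to products of independent coordinates. If $X$ is centered and $0\le\lambda\le1$, then $\lambda X$ is below $X$.

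### 2.2 Log-Concave Densities

We use the following known facts about a probability measure $\mu$ with density $e^{-V}$.

**(F1)** If $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, then the same bounds hold for the marginal and conditional densities. Moreover, $\beta^{-1}I\preceq\mathrm{Cov}(\mu)\preceq\alpha^{-1}I$. See [Brascamp and Lieb (1976)]. The lower bound on the covariance is the Cramér–Rao inequality.

**(F2)** If $\nabla^2V\succeq\alpha I$ and $\mu(A)\ge\Phi(b)$, then the $r$-neighborhood of $A$ has measure at least $\Phi(b+r\sqrt\alpha)$. Here $\Phi$ is the normal distribution function [Bakry and Ledoux (1996)].

**(F3)** If $\nabla^2V\succeq\alpha I$ and $F$ is 1-Lipschitz, then some polynomial $P$ of degree at most $j$ satisfies $\int(F-P)^2d\mu\le1/(\alpha(j+1))$ [Bizeul and Klartag (2026), Theorem 1.1].

**(F4)** If $V$ is convex and $P$ is a polynomial of degree $d$, then $\|P\|_{L^2(\mu)}\le C^d\|P\|_{L^1(\mu)}$ with $C$ universal [Bourgain (1991)], [Bobkov (2000)].

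**(F5)** We have $\frac12W_2(\mu,\gamma)^2\le\mathrm{KL}(\mu\|\gamma)\le W_2(\mu,\gamma)\big(\int|\nabla V(x)-x|^2d\mu\big)^{1/2}$ [Talagrand (1996)], [Otto and Villani (2000)].

The main theorem needs only (F1) and (F2).

### 2.3 Polynomials and Matrices

For a set $S$ of indices, let $y^S=\prod_{i\in S}y_i$. Suppose that a multilinear polynomial $Q(y+\Delta)=\sum_Sc_S\Delta^S$ is bounded by $B$ in absolute value on the box $|\Delta_i|\le r_i$. Treating one variable at a time gives

$$|c_S|\le B\prod_{i\in S}r_i^{-1},\qquad |Q(y+\Delta)|\le B\prod_i\max\Big(1,\frac{|\Delta_i|}{r_i}\Big)\quad\text{for all }\Delta. \tag{2.1}$$

We also use V. A. Markov's classical inequality. If a univariate polynomial of degree at most $b$ is bounded by 1 on $[-H,H]$, then its coefficient of $t^j$ is at most $(b/H)^j/j!$ in absolute value.

The following standard lemma provides a rotation that spreads out sparse vectors.

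**Lemma 2.1.** *For $m\ge9$ there is an orthogonal $m\times m$ matrix $U$ such that, for every $j\ge1$, each $j\times j$ submatrix has squared operator norm at most $80j\log m/m$.*

*Proof.* Take $U$ from Haar measure. For fixed unit vectors $x,y$ we have $\mathbb P(|y^TUx|>\tau)\le2e^{-m\tau^2/2}$. In the unit sphere of each coordinate subspace of dimension $j$, choose a $\frac14$-net with at most $9^j$ points. The norm of a submatrix is at most twice the maximum of $|y^TUx|$ over the two corresponding nets. With $\tau^2=20j\log m/m$, the probability of failure is at most $\sum_j2(9m)^{2j}m^{-10j}<1$. □

## 3 The Approximation Problem

### 3.1 Problem Setup

Let $\mathcal C_p$ be the class of densities $e^{-V}$ on $\mathbb R^p$ with $V\in C^2$ and $\frac12I\preceq\nabla^2V\preceq2I$. For a polynomial $s$ with $\int e^{-s}<\infty$, let $g_s=e^{-s}/\int e^{-s}$. Then

$$\mathrm{KL}(f\|g_s)=\mathbb E_fs+\log\int e^{-s}-h(f). \tag{3.1}$$

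Let $\mathcal E_d^{\rm pol}(f)$, $\mathcal E_d^{\rm cvx}(f)$ and $\mathcal E_d^{\rm sos}(f)$ be the infima of (3.1) over arbitrary, convex and sos-convex polynomials of degree at most $d$. Clearly $\mathcal E_d^{\rm pol}\le\mathcal E_d^{\rm cvx}\le\mathcal E_d^{\rm sos}$.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $\theta\in(0,\frac14]$. There are a constant $c=c(\delta,\theta)>0$ and, for all large $p$, a density $f=e^{-V}$ on $\mathbb R^p$ with the following properties.*

*(i) $f$ has mean zero and identity covariance, and $(1-\theta)I\preceq\nabla^2V\preceq(1+\theta)I$.*

*(ii) $\mathrm{KL}(f\|\gamma)\ge2cp$.*

*(iii) For each $\rho\in(0,1)$ and all $p\ge p_0(\delta,\theta,\rho)$, every convex polynomial $s$ of degree at most $p^{1-\delta}$ satisfies*

$$\mathbb Es(\rho G)\le\mathbb E_fs. \tag{3.2}$$

*Consequently, for large $p$ and uniformly over $2\le d\le p^{1-\delta}$,*

$$\mathcal E_d^{\rm sos}(f)\ge\mathcal E_d^{\rm cvx}(f)=\mathrm{KL}(f\|\gamma)-o(p)\ge cp. \tag{3.3}$$

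For $\rho$ close to 1, inequality (3.2) fails for the convex function $V$ itself. Indeed, $\mathbb EV(\rho G)\ge h(\rho G)\ge\mathbb E_fV+cp$. So the convex order is violated by an amount proportional to $p$, and no convex polynomial of degree at most $p^{1-\delta}$ detects the violation.

### 3.2 The Hard Density

Set

$$m=\lfloor p/2\rfloor,\qquad a=\delta/16,\qquad L=\lceil1/a\rceil+1,\qquad k=\lceil11/a\rceil .$$

Then $p^{1-\delta}\le m^{1-8a}$ for large $p$. Fix a nonzero, even, smooth function $\psi$ supported in $[-1,1]$ such that

$$\int t^j\psi(t)\,d\gamma(t)=0\qquad(0\le j<k). \tag{3.4}$$

Such a function exists because (3.4) imposes finitely many linear conditions. We multiply $\psi$ by a small constant, so that $|\psi|\le\frac14$ and the Hessian of $(t,w)\mapsto\log(1+\psi(t)\sin w)$ has norm at most $\theta/2$.

For $y\in[-2,2]$, let $\pi_y=(1+y\psi)\gamma$. This is an even probability measure on $\mathbb R$. For a vector $y\in[-2,2]^m$, let $\pi_y=\bigotimes_i\pi_{y_i}$. Take $U$ from Lemma 2.1 and define

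$$Y(\xi)=\sin(U\xi)\in[-1,1]^m,$$

where the sine acts on each coordinate. Consider the Markov chain in $\mathbb R^m$ given by

$$\xi^L\sim\gamma,\qquad \xi^{\ell-1}\mid\xi^\ell\ \sim\ \pi_{Y(\xi^\ell)}\qquad(\ell=L,\dots,1). \tag{3.5}$$

We let $f$ be the density of $(\xi^0,\xi^L)$. If $p$ is odd, we append an independent standard normal coordinate.

Until the end of Section 4, $C$ denotes a constant that does not depend on $m$ and may change between lines. We always take $m$ sufficiently large.

### 3.3 Properties

**Lemma 3.2.** *Each $\xi^\ell$ has law $\gamma$, and $f$ satisfies Theorem 3.1(i).*

*Proof.* If $\xi^\ell\sim\gamma$, then the coordinates of $Y(\xi^\ell)$ are independent and centered. Averaging $\pi_{Y(\xi^\ell)}$ therefore gives $\gamma$. Since also $\mathbb E[\xi^0\mid\xi^L]=0$, the mean and covariance are as claimed.

The joint density of the chain is

$$\prod_{\ell=0}^L\gamma(\xi^\ell)\prod_{\ell=1}^L\prod_{i=1}^m\big(1+\psi(\xi_i^{\ell-1})\sin((U\xi^\ell)_i)\big). \tag{3.6}$$

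Each $\xi^\ell$ occurs in at most two layers of the second product, and $U$ is orthogonal. Hence the Hessian of the negative logarithm of (3.6) is within $\theta$ of $I$. Now apply (F1). □

**Lemma 3.3.** *The density $f$ satisfies Theorem 3.1(ii).*

*Proof.* By Lemma 3.2, $\mathrm{KL}(f\|\gamma)$ is the mutual information $I(\xi^0;\xi^L)$. All norms and inner products in this proof are those of $L^2(\gamma)$.

Let $\beta=\|\psi\|\le\frac14$ and $u_S(\xi)=\prod_{i\in S}(\psi(\xi_i)/\beta)$. The functions $u_S$ are orthonormal. The functions $Y^S$ are orthogonal and have norm at most 1. By (3.5), the operator $\Gamma F(x)=\mathbb E[F(\xi^\ell)\mid\xi^{\ell-1}=x]$ is

$$\Gamma F=\sum_S\beta^{|S|}\langle F,Y^S\rangle u_S .$$

It is a contraction, and it maps the unit ball into

$$\mathcal M=\Big\{\sum_Sc_Su_S:\ \sum_S|S|^4c_S^2\le1\Big\}.$$

We claim that for each $\tau>0$ there is a $\tau'>0$ such that, for large $m$,

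$$F\in\mathcal M,\ \|F\|\ge\tau\quad\Longrightarrow\quad\|\Gamma F\|\ge\tau'. \tag{3.7}$$

To see this, put $w=U\xi$ and $D_i=\partial/\partial w_i=\sum_jU_{ij}\,\partial/\partial\xi_j$. By (3.4) and integration by parts, $\psi$, $\psi'$ and $\psi''$ have Gaussian mean zero. So $D_i^2u_S$ depends only on the variables in $S$ and has mean zero in each of them. For fixed $i$, these functions are therefore orthogonal. Lemma 2.1 with $j=1$ gives $\|D_i^2u_S\|\le C|S|^2\log m/m$. Hence

$$\sum_i\|D_i^2F\|^2\le C(\log m)^2/m .$$

Expand $F$ in Hermite polynomials of $w$, and let $F_0=\sum_Sb_Sw^S$ be the multilinear part. Every other Hermite term has degree at least two in some $w_i$, so the last display gives $\|F-F_0\|=o(1)$. Also,

$$\sum_S|S|b_S^2\le\|\nabla F\|^2=\beta^{-2}\|\psi'\|^2\sum_S|S|c_S^2\le C .$$

With $J=4C/\tau^2$ we obtain $\sum_{|S|\le J}b_S^2\ge\tau^2/2$. Since $\mathbb E[w_i\sin w_i]=e^{-1/2}$, we have $\Gamma w^S=(\beta e^{-1/2})^{|S|}u_S$. Thus $\|\Gamma F\|\ge(\beta e^{-1/2})^J\tau/\sqrt2-o(1)$, which proves (3.7).

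Now $\Gamma Y_i=\frac12(1-e^{-2})\beta u_{\{i\}}$. Applying (3.7) a further $L-1$ times gives $\|\Gamma^LY_i\|\ge\tau_L$, with $\tau_L>0$ independent of $i$ and $m$. By the Markov property, $(\Gamma^LY_i)(\xi^0)=\mathbb E[Y_i(\xi^L)\mid\xi^0]$. The variables $Y_i(\xi^L)$ are independent, centered and bounded by 1. Their independence and Pinsker's inequality yield

$$I(\xi^0;\xi^L)\ge\sum_iI\big(\xi^0;Y_i(\xi^L)\big)\ge\frac12\sum_i\|\Gamma^LY_i\|^2\ge\frac{\tau_L^2m}{2}.$$

□

## 4 Degree Reduction

We now show that a convex polynomial of $\xi^0$ can make almost no use of $\xi^L$.

**Proposition 4.1.** *Fix $\lambda\in(0,1)$. For all large $m$, every convex polynomial $s\ge0$ on $\mathbb R^m$ of degree at most $m^{1-8a}$, and every $z\in\mathbb R^m$,*

$$\mathbb Es(\lambda^2G)\le\Big(1+\frac1m\Big)\,\mathbb E[s(\xi^0)\mid\xi^L=z].$$

Write $\mathbb E_z$ for the conditional expectation given $\xi^L=z$. We may assume that $\mathbb E_zs(\xi^0)=1$. The constants and the threshold for $m$ in this section depend on $\delta$, $\theta$ and $\lambda$, but not on $s$ or $z$. Define

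$$Q_1(y)=\int s(\lambda^2x)\,d\pi_y(x),\qquad Q_{\ell+1}(y)=\int Q_\ell(Y(\xi))\,d\pi_y(\xi).$$

These are multilinear polynomials in $y$, nonnegative on $[-2,2]^m$, and

$$Q_\ell(Y(\xi^\ell))=\mathbb E[s(\lambda^2\xi^0)\mid\xi^\ell]. \tag{4.1}$$

A monomial of $s$ involves at most $m^{1-8a}$ variables, so $\deg Q_1\le m^{1-8a}$. Our aim is to prove that $Q_L$ is nearly constant on $[-1,1]^m$.

### 4.1 Local Bounds from Convexity

We first show that shrinking the argument of a convex function improves its integrability.

**Lemma 4.2.** *There is a $q>1$, depending only on $\lambda$, such that $\mathbb E_z\,s(\lambda\xi^0)^q\le C$.*

*Proof.* Let $\mu$ be the law of $\xi^0$ given $\xi^L=z$. It is even, and by (F1) its density lies in $\mathcal C_m$. Its one-dimensional marginals are therefore even densities in $\mathcal C_1$, so they are at least $(4\pi)^{-1/2}e^{-x^2}$. It follows that $\mu\{x:e^Tx>r\}\ge c_0e^{-2r^2}$ for all unit vectors $e$ and all $r\ge0$, with $c_0>0$ universal.

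For large $t$, let $A=\{s\le t\}$ and define $b$ by $\Phi(b)=1-1/t$. Then $\mu(A)\ge\Phi(b)$. The closed convex set $A$ contains the centered ball of radius $r=\frac12\sqrt{\log t}\ge b/3$. Otherwise it would miss a halfspace $\{e^Tx>r\}$, whose measure is at least $c_0t^{-1/2}>1/t$.

By convexity, $A/\lambda=A+(1/\lambda-1)A$. Fact (F2) now gives

$$\mu(A/\lambda)\ge\Phi((1+c_1)b),\qquad c_1=(1/\lambda-1)/5.$$

Since $b^2\sim2\log t$, we get $\mu\{x:s(\lambda x)>t\}\le t^{-1-c_1}$ for all $t\ge t_0(\lambda)$. Take $q=1+c_1/2$. □

Let $\eta_\ell=(\log m)^{-\ell}$. For $y\in[-1,1]^m$, define

$$B_\ell(y)=\max_{\|y'-y\|_\infty\le\eta_\ell}Q_\ell(y'),\qquad M_\ell(y)=\Big(\int B_\ell(Y(\xi))^q\,d\pi_y(\xi)\Big)^{1/q}.$$

**Lemma 4.3.** *We have $\mathbb E_z\,B_1(Y(\xi^1))^q\le C$.*

*Proof.* Let $y,y'\in[-2,2]$ be scalars, and let $X\sim\pi_y$ and $X'\sim\pi_{y'}$. The quantity

$$\mathbb E(X'-t)_+-\mathbb E(\lambda X'-t)_+=\int_\lambda^1\mathbb E\big[X'\mathbf 1_{\{\tau X'>t\}}\big]\,d\tau$$

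is positive and continuous in $(t,y')$. It is therefore bounded away from zero for $|t|\le1$. On the other hand,

$$\mathbb E(X'-t)_+-\mathbb E(X-t)_+=(y'-y)\int(x-t)_+\psi(x)\,d\gamma(x).$$

This is at most $|y'-y|$, and by (3.4) it vanishes for $|t|\ge1$. So $\lambda X'$ is below $X$ in convex order whenever $|y'-y|\le\eta_1$.

Taking products and testing against $s(\lambda\,\cdot)$ gives $B_1(y)\le\int s(\lambda x)\,d\pi_y(x)$ for $y\in[-1,1]^m$. Jensen's inequality and Lemma 4.2 complete the proof. □

The next lemma carries a local bound through one step of the chain. It also allows a small set of coordinates to take values as large as $H=m^{3a}$.

**Lemma 4.4.** *Let $1\le\ell<L$, $y\in[-1,1]^m$ and $\|y'-y\|_\infty\le\eta_{\ell+1}$. Let $S$ be a set of $j\le m^{1-8a}$ indices. Let $\xi'$ have fixed coordinates in $[-H,H]$ on $S$, and independent coordinates $\xi'_i\sim\pi_{y_i'}$ off $S$. Then*

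$$\mathbb EQ_\ell(Y(\xi'))\le2(2m)^jM_\ell(y).$$

*Proof.* Let $\xi$ have law $\pi_y$ conditioned on $|\xi_i|\le1$ for all $i\in S$. This event has probability $\gamma([-1,1])^j\ge2^{-j}$, so

$$\big(\mathbb EB_\ell(Y(\xi))^q\big)^{1/q}\le2^jM_\ell(y). \tag{4.2}$$

For each $i\notin S$, independently, couple $\xi_i$ and $\xi_i'$ through their quantiles. Their distribution functions agree outside $[-1,1]$. Inside this interval they differ by at most $\eta_{\ell+1}$, and both densities exceed $1/10$. Hence $|\xi_i'-\xi_i|\le10\eta_{\ell+1}$.

Write $\xi'-\xi=u+v$, where $u$ is supported off $S$ and $v$ on $S$. The coordinates of $u$ are independent and centered, and $|v|^2\le4H^2j$.

If $j\ge1$, Lemma 2.1 shows that any $j$ coordinates of $Uv$ have sum of squares at most

$$\frac{80j\log m}{m}\cdot4H^2j\le320\,j\,m^{-2a}\log m<\frac{j\eta_\ell^2}{4}.$$

So at most $j$ coordinates of $Uv$ exceed $\eta_\ell/2$ in absolute value. This also holds for $j=0$.

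Let $N$ be the number of coordinates of $Uu$ that exceed $\eta_\ell/2$ in absolute value. If $N\ge n\ge1$, then some signed sum of $n$ coordinates of $Uu$ exceeds $n\eta_\ell/2$. Each such sum is a linear form in $u$ of Euclidean norm $\sqrt n$. Hoeffding's inequality and a union bound give

$$\mathbb P(N\ge n)\le(2m)^n\exp\big(-n(\log m)^2/800\big).$$

Therefore $\mathbb Em^{q'N}\le2$, where $q'=q/(q-1)$.

The vectors $Y(\xi')$ and $Y(\xi)$ differ by more than $\eta_\ell$ in at most $j+N$ coordinates, and by at most 2 in every coordinate. Since $2/\eta_\ell\le m$, (2.1) gives

$$Q_\ell(Y(\xi'))\le B_\ell(Y(\xi))\,m^{j+N}.$$

Now apply Hölder's inequality and (4.2). □

**Corollary 4.5.** *For each $1\le\ell<L$ there are points $y^*,y^\circ\in[-1,1]^m$ with $M_\ell(y^*)\le C$ and $B_\ell(y^\circ)\le C$.*

*Proof.* Lemma 4.4 with $S=\emptyset$ gives $B_{\ell+1}\le2M_\ell$. By (3.5),

$$\mathbb E_z\,M_\ell(Y(\xi^{\ell+1}))^q=\mathbb E_z\,B_\ell(Y(\xi^\ell))^q.$$

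By Lemma 4.3 and induction on $\ell$, both sides are bounded by a constant. The two points therefore exist. □

### 4.2 One Step of the Chain

We split $\psi\gamma$ into a part of very small mass and a part with almost no low frequencies. For a signed measure $\nu$, write $\|\nu\|$ for its total variation and $\hat\nu(\tau)=\int e^{\mathrm i\tau t}d\nu(t)$. Let $b=\lceil m^{2a}\rceil$.

**Lemma 4.6.** *There are signed measures $\chi$ and $\sigma$ on $[-H,H]$ such that $\psi\gamma=\chi+\sigma$ and*

$$\|\chi\|\le m^{-10},\qquad\|\sigma\|\le1,\qquad|\hat\sigma(\tau)|\le2^{-b}\quad\text{for }|\tau|\le m^{-a}/6.$$

*Proof.* Let $P$ be a polynomial of degree at most $b$, bounded by 1 on $[-H,H]$. Markov's inequality and (3.4) give

$$\Big|\int P\psi\,d\gamma\Big|\le\sum_{j\ge k}\frac{(b/H)^j}{j!}\le e\,(2m^{-a})^k\le m^{-10}.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\chi$ on $[-H,H]$ with $\|\chi\|\le m^{-10}$ has the same moments as $\psi\gamma$ up to order $b$. Put $\sigma=\psi\gamma-\chi$. Then $\|\sigma\|\le1$, and Taylor's formula gives

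$$|\hat\sigma(\tau)|\le(|\tau|H)^b/b!\le(e|\tau|m^a)^b.$$

□

**Lemma 4.7.** *Let $1\le\ell<L$ and $0\le\epsilon\le1$. Suppose that, on $[-1,1]^m$, $Q_\ell$ is within $\epsilon$ of a multilinear polynomial $P$ of degree $D\le m^{1-8a}$. Then, on $[-1,1]^m$, $Q_{\ell+1}$ is within $\epsilon+2m^{-2}$ of a multilinear polynomial of degree at most $2Dm^{-a}$.*

*Proof.* The case $D=0$ is immediate, so let $D\ge1$. Put $D'=Dm^{-a}$ and $R(\xi)=P(Y(\xi))$. Since $Q_{\ell+1}(y)$ is within $\epsilon$ of $\int R\,d\pi_y$, it suffices to approximate this integral.

*Step 1: the Fourier expansion of $R$.* By Corollary 4.5, $|P|\le C$ on a box of side $\eta_\ell$ inside $[-1,1]^m$. Apply (2.1) at the center of this box and re-expand at the origin. The absolute values of the coefficients of $P$ then sum to at most

$$C\sum_{j\le D}(4m/\eta_\ell)^j\le m^{2D}.$$

Writing each sine in terms of exponentials, we obtain

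$$R(\xi)=\sum_\omega c_\omega e^{\mathrm i\omega^T\xi},\qquad\sum_\omega|c_\omega|\le m^{2D}. \tag{4.3}$$

Here each $\omega$ is the image under $U^T$ of a vector in $\{0,\pm1\}^m$ with at most $D$ nonzero entries.

By Lemma 2.1, any $D$ coordinates of such an $\omega$ have sum of squares at most $80Dm^{-8a}\log m$. If $n$ coordinates exceed $m^{-a}/6$ in absolute value, then

$$\min(n,D)\le CDm^{-6a}\log m\le D'/2.$$

Since $D'/2<D$, this shows that

$$\#\{i:|\omega_i|>m^{-a}/6\}\le D'/2. \tag{4.4}$$

*Step 2: separating the two parts of $\psi\gamma$.* Take $y^*$ from Corollary 4.5 and define

$$F(\Delta,v)=\int R\ d\bigotimes_{i=1}^m\big(\pi_{y_i^*}+\Delta_i\sigma+v_i\chi\big).$$

This is a linear combination of monomials $\Delta^Sv^T$ with $S\cap T=\emptyset$, and $F(\Delta,\Delta)=\int R\,d\pi_{y^*+\Delta}$. We claim that

$$|F(\Delta,v)|\le C\qquad\text{for }\|\Delta\|_\infty\le\eta_{\ell+1},\ \|v\|_\infty\le m^4. \tag{4.5}$$

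Rewrite the $i$-th factor as $\pi_{y_i^*+\Delta_i}+(v_i-\Delta_i)\chi$ and expand the product. Consider a term in which $\chi$ is chosen in $j$ coordinates. These factors have total variation at most $(2m^{-6})^j$.

Fix the values of those $j$ coordinates in $[-H,H]$, and integrate $|R|$ over the others. If $j\le D$, the result is at most $1+C(2m)^j$ by Lemma 4.4. If $j>D$, it is at most $m^{2D}\le m^{2j}$ by (4.3). There are at most $m^j$ such terms, so

$$|F|\le C\sum_{j\ge0}(2m^{-3})^j.$$

This proves (4.5).

*Step 3: high degrees in $\Delta$.* Let $\|v\|_\infty\le m^4$. By (4.3), the coefficient of $\Delta^S$ in $F$ is

$$\sum_\omega c_\omega\prod_{i\in S}\hat\sigma(\omega_i)\prod_{i\notin S}\big(\hat\pi_{y_i^*}(\omega_i)+v_i\hat\chi(\omega_i)\big).$$

The last product has modulus at most $(1+m^{-6})^m\le2$. Suppose that $|S|=j>D'$. By (4.4) and Lemma 4.6, the first product has modulus at most $2^{-bj/2}$. Also $D<jm^a$.

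Let $F_0$ be the part of $F$ of degree at most $D'$ in $\Delta$. For $\|\Delta\|_\infty\le2$ we get

$$|F-F_0|\le2\sum_{j>D'}\big(2m\cdot m^{2m^a}\cdot2^{-b/2}\big)^j\le m^{-2}, \tag{4.6}$$

because $b\ge m^{2a}$ and the sum starts at some $j\ge1$.

*Step 4: high degrees in $v$.* By (4.5), (4.6) and (2.1), the coefficient of $\Delta^Sv^T$ in $F_0$ is at most $C\eta_{\ell+1}^{-|S|}m^{-4|T|}$ in absolute value. A term of $F_0$ with $|T|=j>D'$ has $|S|\le j-1$. For $\|\Delta\|_\infty,\|v\|_\infty\le2$, all these terms together contribute at most

$$C\sum_{j\ge1}(2m^{-3})^j\sum_{i=0}^{j-1}\Big(\frac{2m}{\eta_{\ell+1}}\Big)^i\le m^{-2}.$$

Discard them and substitute $\Delta=v=y-y^*$. What remains is multilinear in $y$, has degree at most $2D'$, and is within $2m^{-2}$ of $\int R\,d\pi_y$ on $[-1,1]^m$. □

### 4.3 Completing the Proofs

*Proof of Proposition 4.1.* Start from $Q_1$ with $\epsilon=0$ and apply Lemma 4.7 a total of $L-1\ge1/a$ times. The final degree is at most $2^Lm^{-8a}<1$. So $Q_L$ is within $2Lm^{-2}$ of a constant on $[-1,1]^m$.

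Given $\xi^L=z$, the vector $\xi^0$ is centered. Thus (4.1) gives $Q_L(Y(z))\le\mathbb E_zs(\xi^0)=1$, and hence $Q_L\le1+1/m$ on the whole cube. Finally, $\mathbb Es(\lambda^2G)=\mathbb EQ_L(Y(\xi^L))$ because $\xi^0\sim\gamma$. □

*Proof of Theorem 3.1.* Parts (i) and (ii) are Lemmas 3.2 and 3.3.

Both distributions in (3.2) are centered, so we may subtract from $s$ its tangent plane at the origin. Then $s\ge0$ and $s(0)=0$, which gives

$$s(tx)\le t\,s(x)\qquad(0\le t\le1). \tag{4.7}$$

Let $\lambda=\rho^{1/4}$ and write $G=(G_1,G_2)$ with $G_1\in\mathbb R^m$. Apply Proposition 4.1 to $s$ as a function of its first $m$ variables, with the others fixed and with $z$ the corresponding value of $\xi^L$. Integrating over the other variables gives

$$\mathbb Es(\lambda^2G_1,G_2)\le(1+1/m)\,\mathbb E_fs.$$

Since $\lambda^2G_2$ is below $G_2$ in convex order, (4.7) yields

$$\mathbb Es(\rho G)\le\lambda^2\,\mathbb Es(\lambda^2G)\le\lambda^2(1+1/m)\,\mathbb E_fs\le\mathbb E_fs.$$

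This proves (iii).

Now let $s$ be any convex polynomial of degree at most $p^{1-\delta}$ with $\int e^{-s}<\infty$. Nonnegativity of relative entropy gives $\log\int e^{-s}\ge h(\rho G)-\mathbb Es(\rho G)$. By (3.1), (3.2) and (i),

$$\mathrm{KL}(f\|g_s)\ge h(\rho G)-h(f)=\mathrm{KL}(f\|\gamma)+p\log\rho .$$

The density $f$ does not depend on $\rho$, so $\rho$ may be taken arbitrarily close to 1. The choice $s=|x|^2/2$ attains $\mathrm{KL}(f\|\gamma)$. This proves (3.3). □

## 5 Consequences for the Estimator

In Sections 5.1 and 5.2, $f$ is the density of Theorem 3.1 and $2\le d\le p^{1-\delta}$.

### 5.1 The Population Estimator

Even with the true distribution in place of a sample, maximum likelihood returns almost a Gaussian.

**Corollary 5.1.** *Let $g^*$ minimize (3.1) over convex polynomials, or over sos-convex polynomials, of degree at most $d$. Then $\mathrm{KL}(g^*\|\gamma)=o(p)$, and $W_2(g^*,f)\ge c\sqrt p$ for large $p$.*

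*Proof.* For $t\in[0,1]$, the polynomial $-(1-t)\log g^*-t\log\gamma$ is feasible. The right derivative of (3.1) at $t=0$ is therefore nonnegative. This says that

$$\mathrm{KL}(g^*\|\gamma)\le\mathrm{KL}(f\|\gamma)-\mathrm{KL}(f\|g^*).$$

The right side is $o(p)$ by (3.3). By (F5), $W_2(g^*,\gamma)=o(\sqrt p)$.

Integration by parts gives $\mathbb E_f|\nabla V(x)-x|^2=\mathbb E_f\operatorname{tr}\nabla^2V-p\le p/4$. So (F5) also gives $W_2(f,\gamma)\ge4c\sqrt p$, and the triangle inequality finishes the proof. □

### 5.2 Compact Support

The estimator of [Hu and Cytrynbaum] is defined on a compact convex set. The lower bound persists in that setting.

**Corollary 5.2.** *Let $K=[-\sqrt p,\sqrt p]^p$, and let $f_K$ be $f$ conditioned on $K$. Uniformly over densities $g\propto e^{-s}\mathbf 1_K$, with $s$ a polynomial of degree at most $d$ that is convex on $\mathbb R^p$,*

$$\mathrm{KL}(f_K\|g)\ge\mathrm{KL}(f\|\gamma)-o(p).$$

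*Proof.* Fix $\rho\in(0,1)$, and let $\nu$ be the law of $\rho^2G$ conditioned on $K$. It is centered. So is $f_K$, because each $\pi_y$ is even and gives the cube a mass that does not depend on $y$.

Let $\tilde s\ge0$ be $s$ minus its tangent plane at the origin. Since $f(K^c)\le2pe^{-p/2}$, the Cauchy–Schwarz inequality and (F4) give $\mathbb E_{f_K}\tilde s\ge(1-o(1))\mathbb E_f\tilde s$. By (4.7) and (3.2), $\mathbb E_\nu\tilde s\le(\rho+o(1))\mathbb E_f\tilde s$. Hence $\mathbb E_\nu s\le\mathbb E_{f_K}s$ for large $p$.

As in Section 4.3, it follows that $\mathrm{KL}(f_K\|g)\ge h(\nu)-h(f_K)$. Since $|\log(f/\gamma)|\le p$ and $K^c$ has exponentially small mass, conditioning changes both entropies by $o(1)$. Let $\rho\to1$. □

### 5.3 Linear Degree Is Enough

We smooth with the square of a band-limited function, in the manner of [Newman and Shapiro (1964)]. We then truncate the Taylor series and restore the sum-of-squares property by a small perturbation, as in [Lasserre (2007)]. Here $C$ denotes universal constants.

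**Lemma 5.3.** *Let $u\in C^2(\mathbb R^p)$ satisfy $0\preceq\nabla^2u\preceq4I$. For every integer $N\ge1$ there is an sos-convex polynomial $s$ of degree at most $2N+2$ such that, for all $x$,*

$$|s(x)-u(x)|\le\frac{Cp^2}{N}+8(N+1)2^{-N}|x|^2e^{\sqrt N|x|/25}. \tag{5.1}$$

*Proof.* Let $\Omega=\sqrt N/100$. The function $(1-|\omega|^2/\Omega^2)_+$ has Rayleigh quotient $p(p+4)/(2\Omega^2)$. Approximate it by a smooth even function supported in $|\omega|\le\Omega$, normalize, and take the inverse unitary Fourier transform. This gives a real even Schwartz function $\varphi$ with

$$\int\varphi^2=1,\qquad\int|y|^2\varphi(y)^2dy\le Cp^2/N.$$

The convolution $w=u*\varphi^2$ satisfies $0\le w-u\le Cp^2/N$.

Expand $\varphi(y-x)=\sum_j\varphi_j(x,y)$, where $\varphi_j=(-x^T\nabla)^j\varphi(y)/j!$. By Plancherel's theorem,

$$\frac{(\Omega|x|)^{2j}}{j!^2}-\int\varphi_j^2\,dy=\frac1{j!^2}\int\big((\Omega|x|)^{2j}-(\omega^Tx)^{2j}\big)|\hat\varphi(\omega)|^2d\omega. \tag{5.2}$$

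This is a sum of squares in $x$, since $\Omega^2|x|^2-(\omega^Tx)^2$ is one for $|\omega|\le\Omega$.

Let $s_0$ be the Taylor polynomial of $w$ at the origin, of degree $N+2$. Then

$$\nabla^2s_0(x)=\int\nabla^2u(y)\sum_{i+j\le N}\varphi_i\varphi_j\,dy.$$

By (5.2) and the Cauchy–Schwarz inequality,

$$\|\nabla^2(w-s_0)(x)\|\le4\sum_{n>N}\frac{(2\Omega|x|)^n}{n!}\le4\cdot2^{-N}e^{4\Omega|x|}.$$

Hence $|w-s_0|\le2\cdot2^{-N}|x|^2e^{4\Omega|x|}$.

Put $\epsilon_N=(N+1)2^{-N}$. For real $t_0,\dots,t_N$ we have

$$\sum_{i+j\le N}t_it_j\ge\Big(\sum_jt_j\Big)^2-2^{-N}\Big(\sum_j2^j|t_j|\Big)^2\ge-\epsilon_N\sum_j4^jt_j^2.$$

A nonnegative quadratic form is a sum of squares, so

$$\nabla^2s_0+\epsilon_N\sum_{j\le N}4^j\int\nabla^2u(y)\,\varphi_j^2\,dy$$

is an sos-matrix. By $\nabla^2u\preceq4I$ and (5.2), so is $\nabla^2s_0+r(x)I$, where

$$r(x)=4\epsilon_N\sum_{j\le N}\frac{(2\Omega|x|)^{2j}}{j!^2}\le4\epsilon_Ne^{4\Omega|x|}.$$

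Each $\nabla^2|x|^{2j+2}-|x|^{2j}I$ is an sos-matrix. Therefore $s=s_0+|x|^2r(x)$ is sos-convex, and it satisfies (5.1). □

**Proposition 5.4.** *For $f\in\mathcal C_p$ and even $d\ge Cp$, we have $\mathcal E_d^{\rm sos}(f)\le Cp^2/d$.*

*Proof.* After an affine change of variables, $f\propto e^{-u}$ with $I\preceq\nabla^2u\preceq4I$ and $|x|^2/2\le u\le2|x|^2$. In particular, $\int e^{-u}\ge1$ and $f\le e^{-|x|^2/2}$.

Take $s$ from Lemma 5.3 with $N=d/2-1$, and put $E=Cp^2/N+e^{-N/2}$ with $C$ as in (5.1). When $N/p$ is large enough, (5.1) gives

$$|s-u|\le E\ \text{ on }\{|x|\le\sqrt N\},\qquad\mathbb E_f|s-u|\le E,\qquad E\le N/8.$$

For the second bound we used $\sqrt N|x|/25\le|x|^2/4+N/625$.

We have $s(0)\le E$, and $s\ge N/2-E$ on the sphere $|x|=\sqrt N$. By convexity, $s(x)\ge\sqrt N|x|/4$ outside this sphere. Thus

$$\int_{|x|\ge\sqrt N}e^{-s}\le e^{-N/8}\int e^{-\sqrt N|x|/8}dx\le e^{-N/8}(Cp/N)^{p/2}\le e^{-N/8}.$$

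Now (3.1) gives $\mathrm{KL}(f\|g_s)\le2E+e^{-N/8}\le Cp^2/d$. □

### 5.4 Dropping Convexity

**Proposition 5.5.** *For $f\in\mathcal C_p$ and even $d\ge2$, we have $\mathcal E_d^{\rm pol}(f)\le3p/d$.*

*Proof.* Rescale so that $I\preceq\nabla^2V\preceq4I$. Let $X\sim f$. Let $X'$ have a density and the same moments as $X$ up to order $d$. For $t>0$, put $Z=tX+\sqrt tG$ and $Z'=tX'+\sqrt tG$, with $G$ independent of $X$ and $X'$.

The Jacobian of $A(z)=\mathbb E[X\mid Z=z]$ is the conditional covariance of $X$. By (F1), it lies between $I/(4+t)$ and $I/(1+t)$. So each coordinate of $A(z)-z/(1+t)$ is Lipschitz with constant $3/((1+t)(4+t))$. Also by (F1), the law of $Z$ satisfies the hypothesis of (F3) with $\alpha=1/(t+t^2)$. Hence some polynomial map $P$ of degree at most $d/2$ satisfies

$$\mathbb E|A(Z)-P(Z)|^2\le\frac{18p}{d(4+t)^2}.$$

Since the moments agree, $\mathbb E|X'-P(Z')|^2=\mathbb E|X-P(Z)|^2$. The minimum mean square error for $X'$ therefore exceeds that for $X$ by at most $18p/(d(4+t)^2)$. The derivative of $I(X;Z)$ in $t$ is half of the minimum mean square error, and likewise for $X'$ [Guo et al. (2005)]. Integrating over $[0,T]$ gives

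$$h(X')\le h(X'+G/\sqrt T)\le h(X+G/\sqrt T)+3p/d.$$

Moreover, $h(X+G/\sqrt T)\le\mathbb EV(X+G/\sqrt T)\le h(f)+2p/T$. Letting $T\to\infty$ yields $h(X')\le h(f)+3p/d$.

It remains to use maximum entropy duality. Let $v_d(x)$ list the nonconstant monomials of degree at most $d$. Let $\Lambda(\mu)$ be the supremum of $h(g)$ over densities with $\mathbb E_gv_d=\mu$. The function $\Lambda$ is concave and never equals $+\infty$. It is finite near $\mu_f=\mathbb E_fv_d$, as one sees by adding to $f$ small polynomials restricted to the unit ball. So it has a supergradient $\vartheta$ at $\mu_f$.

Put $s=\vartheta^Tv_d$ and test the supergradient inequality with $g\propto e^{-s}\mathbf 1_{\{|x|\le R\}}$. This gives

$$\log\int_{|x|\le R}e^{-s}=h(g)-\mathbb E_gs\le\Lambda(\mu_f)-\mathbb E_fs\le h(f)+3p/d-\mathbb E_fs.$$

Let $R\to\infty$ and use (3.1). □

Let $d^{\rm pol}$, $d^{\rm cvx}$ and $d^{\rm sos}$ be the least even degrees at which the corresponding error is at most $\varepsilon p$ on all of $\mathcal C_p$. Theorem 3.1 and Propositions 5.4 and 5.5 together give the following.

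**Corollary 5.6.** *For every $\delta\in(0,1)$ there is an $\varepsilon_\delta>0$ such that, for $0<\varepsilon\le\varepsilon_\delta$ and all large $p$,*

$$d^{\rm pol}\le\frac3\varepsilon+2,\qquad p^{1-\delta}<d^{\rm cvx}\le d^{\rm sos}\le\frac{Cp}{\varepsilon}.$$

### 5.5 Latent Variables

Log-concavity is preserved under taking marginals. Approximability by convex polynomials of low degree is not, as our example shows.

**Proposition 5.7.** *Let $f$ be the density of Section 3.2 and let $\varepsilon>0$. There is an sos-convex polynomial $s$ in at most $(L+1)p$ variables, of degree independent of $p$, such that a marginal $g$ of $g_s$ satisfies $\mathrm{KL}(f\|g)\le\varepsilon p$.*

*Proof.* Let $u(t,w)=(t^2+w^2)/4-\log(1+\psi(t)\sin w)$. It satisfies $0\preceq\nabla^2u\preceq4I$. Up to a constant, the negative logarithm of (3.6) is

$$\frac{|\xi^0|^2+|\xi^L|^2}{4}+\sum_{\ell,i}u\big(\xi_i^{\ell-1},(U\xi^\ell)_i\big). \tag{5.3}$$

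Apply Lemma 5.3 to $u$ on $\mathbb R^2$, obtaining $s_N$. Put $u_N(x)=s_N(x)+|x|^4/N$, which is sos-convex.

As $N\to\infty$, we have $u_N\ge u-o(1)$ on the disc $|x|\le\sqrt N$. Outside the disc, $s_N\ge0$ by convexity, and so $u_N\ge|x|^2\ge u$. Each pair of arguments in (5.3) has the law $(1+\psi(t)\sin w)\gamma$. Under this law, (5.1) gives $\mathbb E(u_N-u)=o(1)$.

Replacing $u$ by $u_N$ in (5.3) therefore costs at most $o(1)\cdot Lm$ in relative entropy, where the $o(1)$ does not depend on $m$. Taking a marginal does not increase relative entropy. The extra Gaussian coordinate for odd $p$ is left unchanged. □

## 6 Future Work

Three questions remain open.

1. **Exactly linear degree.** Our constant $c$ deteriorates as $\delta\to0$. We do not know whether some fixed $\varepsilon>0$ requires degree proportional to $p$.

2. **Other losses.** Theorem 3.1 covers every density in the model, but only under Kullback–Leibler loss. The Wasserstein bound of Corollary 5.1 concerns only the maximizer of the population likelihood. It would be interesting to extend it to the whole model.

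3. **Latent variables.** Proposition 5.7 treats only our example. We do not know whether marginals of log-sos-concave densities of bounded degree, in polynomially many variables, approximate all of $\mathcal C_p$ to within $\varepsilon p$.
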